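# Extra-Gradient Rates for Stochastic Variational Inequalities from Continuity Near a Single Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the mapping of a monotone variational inequality (VI) has to be continuous for the extra-gradient rate to be attainable. We show that a ball around one solution is enough, even on problems where no method can reach that ball within its budget. Let the constraint set have diameter $D$, and let the mapping have modulus of continuity $\omega$ on a feasible ball of radius $\rho$ around a solution. Elsewhere it is only assumed monotone. After $T\gtrsim D^2/\rho^2$ calls to an oracle of variance $\sigma^2$, the dimension-independent minimax gap is

$$\Theta\left(\frac{D}{\sqrt T}\left[\frac D\rho\,\omega\Big(\frac D{\sqrt T}\Big)+\sigma\right]\right).$$

For $T\lesssim D^2/\rho^2$ it is infinite. In particular, with an exact oracle, Lipschitz continuity near one solution gives the rate $O(1/T)$. The upper bound is attained by a line-search-free method that knows neither $\omega$ nor $\rho$. We also prove that the accelerated rates for convex minimization and for the norm of the mapping cannot be localized in this way.

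## 1 Introduction

Monotone VIs cover convex minimization, convex-concave saddle-point problems, and many equilibrium problems. Their complexity depends on the continuity of the mapping. The Extra-Gradient Method (EGM) of Korpelevich (1976) has rate $O(1/T)$ for Lipschitz mappings and $O(1/\sqrt T)$ for bounded ones (Nemirovski, 2004; Juditsky et al., 2011).

Universal methods attain these rates without being told which one applies (Bach & Levy, 2019; Ene & Nguyen, 2022). Chakraborty et al. (2026) extend universality to $(\delta,L)$-continuous mappings, which satisfy, for every $\delta>0$,

$$\|F(x)-F(y)\|^2\le L^2(\delta)\|x-y\|^2+4L(\delta)\delta\qquad\forall x,y\in X.\tag{1}$$

Their bound on the expected residual has order

$$\frac{L(\delta)D^2}{T}+\frac{D\big(\sqrt{L(\delta)\delta}+\sigma\big)}{\sqrt T}.\tag{2}$$

Condition (1) is determined by the worst part of $X$. One jump of size $J$, however far from the solution, forces $4L(\delta)\delta\ge J^2$ and reduces (2) to the nonsmooth rate. Results for locally Lipschitz mappings do not remove this limitation, because they use a Lipschitz constant on a region containing the iterates (Malitsky, 2020; Ou et al., 2026).

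The same limitation applies to $(L_0,L_1)$-Lipschitz mappings, whose complexity was determined up to logarithms by Rudomanov et al. (2026). Their Lemma 3.1 is the closest precedent we know for our argument. It tests monotonicity against a point near the solution and concludes that a normalized step makes progress wherever $\|F\|$ is large. Their $1/T$ rate still uses continuity along the trajectory.

For convex minimization, it is classical that the normalized subgradient method depends only on the growth of the objective at a minimizer (Nesterov, 2018, Section 3.2; Grimmer, 2019). Under a quadratic upper bound the optimal rate is $1/T$ (Goujaud et al., 2022). The direct analogue for VIs is false: we show that $\|F(x)\|\le L\|x-x^*\|$ near the solution gives nothing better than $1/\sqrt T$. To our knowledge, it has not been asked whether *continuity* near a solution improves the dimension-independent rate.

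**Contributions:**

(1) We show that monotonicity propagates continuity from a ball around a solution to the whole set, up to an error controlled by the residual (Lemma 2.4). A first-order expansion at the solution alone has the same effect.

(2) We prove that a single-call AdaGrad-type method adapts to this local continuity and to the noise (Theorem 4.1). The two-call EGM with Rule 3 of Chakraborty et al. (2026) does not (Appendix A).

(3) We develop a normalized method whose guarantee contains no global constant of the mapping, not even a bound on its size (Theorem 5.1).

(4) We prove matching lower bounds for every modulus and all randomized methods (Theorem 6.1). For an exact oracle and a Lipschitz modulus, the optimal rates are as follows.

| Accuracy measure | $L$-Lipschitz everywhere (known) | $L$-Lipschitz on a feasible ball $B(x^*,\rho)$ |
|---|---|---|
| VI gap or residual | $LD^2/T$ | $(D/\rho)\,LD^2/T$ |
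| Norm of $F$ | $LD/T$ (Yoon & Ryu, 2021, unconstrained) | $(D/\rho)\,LD/\sqrt T$ |
| Convex objective gap | $LD^2/T^2$ | $LD^2/T$ |

In the last column, only the upper bound in the last row is classical.

**Notation.** All norms are Euclidean, and $B(x,\rho)$ is a closed ball. We write $\Pi$ for the projection onto $X$ and $[a]_+=\max\{a,0\}$. Numerical constants are not optimized.

## 2 Problem Formulation

We consider the problem

$$\text{Find }x^*\in X:\qquad\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{3}$$

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is convex and compact, with diameter at most $D$. Problem (3) has a solution $x^*$. The mapping $F$ is defined and monotone on $X\cup B$, where $B=B(x^*,\rho)$ and $0<\rho\le D$.

The methods know $X$ and $D$, and they query $F$ only in $X$. Unless we state that $B\subseteq X$, the solution may lie on the boundary.

### 2.1 Continuity Near a Solution

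A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. We allow $\omega(0)>0$. Every modulus satisfies

$$\omega(h)\min\{1,t/h\}\le\omega(t)\le\omega(h)\max\{1,t/h\}\qquad\forall t\ge0,\ h>0.\tag{4}$$

We use one of the following two assumptions.

**Assumption 2.2.** For a modulus $\omega$, we have $\|F(y)-F(y')\|\le\omega(\|y-y'\|)$ for all $y,y'\in B$.

**Assumption 2.3.** For a matrix $A$, a constant $\beta\ge0$, and $\nu\in[0,1]$, we have
$$\|F(y)-F(x^*)-A(y-x^*)\|\le\beta\|y-x^*\|^{1+\nu}\qquad\forall y\in B.$$

Condition (1), imposed only on $B$, gives Assumption 2.2 with $\omega(t)=L(\delta)t+2\sqrt{L(\delta)\delta}$. Assumption 2.3 allows discontinuities arbitrarily close to $x^*$.

Define $\phi(x)=\langle F(x),x-x^*\rangle$, which is nonnegative on $X$, and

$$E(h)=\begin{cases}6(D/\rho)\,\omega(h)&\text{under Assumption 2.2},\\ 2\|A\|h+4\beta Dh^\nu&\text{under Assumption 2.3}.\end{cases}$$

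**Lemma 2.4.** *Let Assumption 2.1 and either Assumption 2.2 or 2.3 hold. Then, for all $x,y\in X$, $h>0$, and $s\in(0,\rho/2]$,*

$$\|F(x)-F(y)\|\le E(h)\Big(1+\frac{\|x-y\|+s}{h}\Big)+\frac{\phi(x)+\phi(y)}{s}.\tag{5}$$

Thus $F$ can be irregular only where $\phi$ is large. At such points, a step along $-F$ makes correspondingly large progress toward $x^*$.

### 2.2 Residual Function

For points $z_i\in X$ and weights $w_i\ge0$ with $\Lambda=\sum_iw_i>0$, the residual (Nemirovski et al., 2010) is

$$\epsilon=\max_{u\in X}\frac1\Lambda\sum_iw_i\langle F(z_i),z_i-u\rangle.$$

By monotonicity, the average $\hat x=\Lambda^{-1}\sum_iw_iz_i$ satisfies

$$\operatorname{Gap}(\hat x):=\sup_{u\in X}\langle F(u),\hat x-u\rangle\le\epsilon.$$

For saddle-point problems, the primal-dual gap lies between these two quantities. We prove upper bounds for the residual and lower bounds for $\operatorname{Gap}$, so both apply to all three measures.

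## 3 Algorithm for Stochastic Variational Inequalities

**Assumption 3.1.** Each oracle call at $x\in X$ returns a fresh sample $g$. Conditionally on the past, $\mathbb Eg=F(x)$ and $\mathbb E\|g-F(x)\|^2\le\sigma^2$.

The residual controls $\phi$ only at the points that enter it. In view of (5), we therefore want every queried point to enter. The scheme of Popov (1980) has this property.

**Algorithm 1.** Choose $x_0=v_0\in X$, set $H_0=0$, and sample $g_0$ at $x_0$. For $k\ge0$, compute

$$\begin{aligned}
x_{k+1}&\in\operatorname*{argmin}_{x\in X}\Big\{\langle g_k,x\rangle+\tfrac{H_k}2\|x-v_k\|^2\Big\},\quad\text{and sample }g_{k+1}\text{ at }x_{k+1},\\
v_{k+1}&\in\operatorname*{argmin}_{x\in X}\Big\{\langle g_{k+1},x\rangle+\tfrac{H_k}2\|x-v_k\|^2\Big\},\\
H_{k+1}&=\sqrt{H_k^2+\|g_{k+1}-g_k\|^2/D^2}.
\end{aligned}$$

This is the single-call form of Rule 3 of Chakraborty et al. (2026), and a minor variant of AdaPEG (Ene & Nguyen, 2022). Only its guarantee is new.

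## 4 Convergence Rate Analysis

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 and either Assumption 2.2 or 2.3 hold. Suppose that $\|F(x)-F(y)\|\le M$ on $X$. For any $T\ge1$, put $h=D/\sqrt T$. Then the residual of $x_1,\dots,x_T$ with equal weights satisfies*

$$\mathbb E[\epsilon_T]\le266\,hE(h)+105\,\frac{MD^2}{\rho T}+24\,\frac{\sigma D}{\sqrt T}.$$

The global variation $M$ enters at order $1/T$, whereas it enters (2) at order $1/\sqrt T$. Substituting the value of $E(h)$ gives the following.

**Corollary 4.2.** *In Theorem 4.1, the term $hE(h)$ has order*

- *$\dfrac D\rho\Big[\dfrac{L(\delta)D^2}T+\dfrac{D\sqrt{L(\delta)\delta}}{\sqrt T}\Big]$ for any $\delta>0$, if $F$ is $(\delta,L)$-continuous on $B$;*
- *$\dfrac D\rho\cdot\dfrac{H_\nu D^{1+\nu}}{T^{(1+\nu)/2}}$, if $F$ is $\nu$-Hölder on $B$ with constant $H_\nu$;*
- *$\dfrac{\|A\|D^2}T+\dfrac{\beta D^{2+\nu}}{T^{(1+\nu)/2}}$ under Assumption 2.3.*

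In particular, with an exact oracle, a first-order expansion with quadratic remainder at the single point $x^*$ yields the rate $O(1/T)$.

## 5 Algorithm with Normalization

We now remove $M$ when $B\subseteq X$. Fix a threshold $\tau\ge\sigma$. At each visited point $z\in\mathbb R^n$, we compute a direction $N(z)$ and a weight $w(z)$ once, as follows.

- If $z\in X$, draw two samples $g,g'$ at $z$. Set $w(z)=1/\max\{\tau,\|g\|\}$ and $N(z)=w(z)g'$. If $\tau=0$ and $g=0$, stop: $z$ is a root and has residual zero.
- If $z\notin X$, set $w(z)=0$ and $N(z)=(z-\Pi z)/\|z-\Pi z\|$.

The second case is the usual nonproductive step of cutting-plane schemes.

**Algorithm 2.** Choose $v_0\in X$ and $T\ge1$, and put $h=D/\sqrt T$. For $k=0,\dots,T-1$, compute

$$x_k=v_k-4hN(v_k),\qquad v_{k+1}=v_k-h\big(N(v_k)+N(x_k)\big).$$

Return the feasible points among the $v_k$ and $x_k$, $k<T$, with their weights.

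**Theorem 5.1.** *Let Assumptions 2.1 and 3.1 and either Assumption 2.2 or 2.3 hold, with $B\subseteq X$. If $T\ge(50D/\rho)^2$, then, with probability at least $1-1740\,\sigma/\tau$, the residual of Algorithm 2 satisfies*

$$\epsilon\le48\,h\max\{\tau,\,363E(h)\}.$$

*If $\sigma=\tau=0$, the bound holds surely, and some returned point satisfies $\|F(z)\|\le363E(h)$.*

## 6 Lower Bounds

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $T\ge1$, $h=D/\sqrt T$, and $0<\rho\le D/40$, and fix $\omega,\beta,\nu,\sigma$. Consider any randomized method that makes $T$ oracle calls and returns $\hat x\in X$. Then there are problems of the following kinds, each satisfying Assumption 2.1 with $B\subseteq X$.*

*(i) A convex-concave problem satisfying Assumption 2.2, on which no query lies in $B$ and*
$$\operatorname{Gap}(\hat x)\ge c\,\frac D\rho\,h\,\omega(h),\qquad\|F(\hat x)\|\ge c\,\frac D\rho\,\omega(h).$$

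*(ii) If $\rho\le h/32$, a convex-concave problem with $F=0$ on $B$, on which $\operatorname{Gap}(\hat x)$ exceeds any prescribed number.*

*(iii) A convex-concave problem satisfying Assumption 2.3 with $A=0$, on which $\operatorname{Gap}(\hat x)\ge c\beta Dh^{1+\nu}$.*

*(iv) A convex minimization problem whose subgradient mapping satisfies Assumption 2.2, on which $f(\hat x)-f^*\ge c\,h\,\omega(h)$.*

*(v) A problem with $F=0$ on $B$ and noise of variance $\sigma^2$, on which $\operatorname{Gap}(\hat x)\ge c\sigma h$.*

*In (i)–(iv), the oracle is exact, the dimension is polynomial in $T$, and the conclusion holds with probability at least $9/10$. In (v), it holds with probability at least $3/8$.*

Let $\mathcal R_T$ be the infimum of the gaps that can be guaranteed with probability $2/3$ using $T$ calls. The guarantee must hold in every dimension, for all problems satisfying Assumptions 2.1, 2.2, and 3.1 with $B\subseteq X$. Apply Theorem 5.1 with $\lfloor T/4\rfloor$ iterations and $\tau=6000\sigma$. Together with (4) and parts (i), (ii), and (v), this gives our main result.

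**Corollary 6.2.** *Let $\rho\le D/40$. If $T\le(D/(32\rho))^2$, then $\mathcal R_T=\infty$. If $T\ge(101D/\rho)^2$, then, up to absolute constants,*

$$\mathcal R_T\asymp\frac D{\sqrt T}\left[\frac D\rho\,\omega\Big(\frac D{\sqrt T}\Big)+\sigma\right].$$

Theorem 5.1 and part (i) also give the second row of the table in Section 1. For the third row, suppose that $B\subseteq X$ and $h\le\rho$. The normalized subgradient method with step length $h$ satisfies

$$\min_kf(x_k)-f^*\le\max_{B(x^*,h)}f-f^*\le h\,\omega(h)$$

(Nesterov, 2018, Lemma 3.2.1 and the proof of Theorem 3.2.2). This matches part (iv). Hence the factor $D/\rho$ is necessary for saddle-point problems and absent for minimization.

Finally, for boundary solutions the full ball in Assumption 2.2 cannot be replaced by its feasible part.

**Proposition 6.3.** *For every $T\ge1$, there is a polytope $X$ of diameter at most $3$ with the following property. For every deterministic method making $T$ calls, some monotone $F$ with $\|F\|\le1$ vanishes on $X\cap B(x^*,1/5)$ and yields $\operatorname{Gap}(\hat x)\ge1/(4\sqrt{T+1})$.*

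## 7 Conclusion

The extra-gradient rate requires continuity only near one solution. Restricting continuity to a feasible ball of radius $\rho$ costs a factor of order $D/\rho$ and an initial period of order $D^2/\rho^2$ calls, and both costs are unavoidable. Nesterov acceleration and anchoring lose their rates under the same restriction.

Algorithm 2 needs a feasible ball and an upper bound on $\sigma$, and its stochastic guarantee holds in probability. Algorithm 1 has none of these restrictions, but its bound contains $M$. Whether one method can combine both sets of advantages remains open.

## A Comparison with Chakraborty et al. (2026)

With an exact oracle, EGM with Rule 3 is Algorithm 1 with two changes. At iteration $k$, the vector $g_k$ is replaced by $F(v_k)$, and $D$ is replaced by an arbitrary $\widehat D>0$. We show that its worst-case residual is $\Omega(1/\sqrt T)$ on problems where Theorem 4.1 gives $O(1/T)$. We make no claim about their other rules.

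Let $X=[-1,1]^2$ and $F(x)=(\chi(x^{(1)}),\mu\chi(x^{(2)}))$ with $\mu>0$. Here $\chi$ equals $-1$ below $-1/2$, equals $0$ on $[-1/2,0]$, and equals $1$ above $0$. The mapping is monotone and vanishes on $B(x^*,1/4)$, where $x^*=(-1/4,-1/4)$. Starting from $v_0=(1,1)$, we get $x_1=(-1,-1)$, $v_1=(1,1)$, and $H_1\ge2/\widehat D$.

Suppose that $k\ge1$ and $v_k^{(1)}>0$. There are two cases.

- If $x_{k+1}^{(1)}>0$, then $v_{k+1}^{(1)}=v_k^{(1)}-1/H_k>0$.
- Otherwise, $v_{k+1}^{(1)}\ge v_k^{(1)}$ and $H_{k+1}^2\ge H_k^2+\widehat D^{-2}$.

So $v_k^{(1)}$ stays positive. A strict increase requires $H_k<2$, and therefore happens at most $4\widehat D^2$ times, each time by at most $1$. Hence the first case occurs at most $(1+4\widehat D^2)H_k$ times before iteration $k$, and

$$k-1\le\widehat D^2H_k^2+(1+4\widehat D^2)H_k.$$

It follows that $H_k\ge c_1\sqrt k$, where $c_1>0$ depends only on $\widehat D$.

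Take $\mu=c_1/(4\sqrt T)$. Then $\mu\sum_{k=1}^{T-1}1/H_k\le1/2$, so $x_k^{(2)}\ge1/2$ for $2\le k\le T$. Thus $\phi(x_k)\ge3\mu/4$ for all $1\le k\le T$, and $\epsilon_T\ge3c_1/(16\sqrt T)$.

## B Auxiliary Results

**Lemma B.1.** *Let $\zeta_1,\dots,\zeta_m$ be martingale differences with $\mathbb E\|\zeta_i\|^2\le\theta^2$. Let $z_i$ be predictable, with $\zeta_i=0$ whenever $z_i\notin X$. Then*
$$\mathbb E\max_{u\in X}\Big|\sum_i\langle\zeta_i,z_i-u\rangle\Big|\le2D\theta\sqrt m.$$

*Proof.* The maximum is at most $|\sum_i\langle\zeta_i,z_i-x^*\rangle|+D\|\sum_i\zeta_i\|$. By orthogonality of martingale differences, each of the two terms has second moment at most $D^2\theta^2m$. ∎

**Lemma B.2** (Moreau envelope; Beck, 2017, Sections 6.7 and 10.8). *Let $\psi\ge0$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let $r>0$. Then $e(x)=\min_z\{\psi(z)+\|z-x\|^2/(2r)\}$ is convex and differentiable. Its gradient is $(1/r)$-Lipschitz and has norm at most $G$. Moreover, $[\psi-rG^2/2]_+\le e\le\psi$.*

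## C Proofs for Section 2

### Proof of Lemma 2.4

Translate so that $x^*=0$, and put $\tilde F=F-F(0)$. Monotonicity gives $\langle\tilde F(z),z\rangle\ge0$ on $X\cup B$. Relation (3) gives $\langle\tilde F(x),x\rangle\le\phi(x)$ on $X$. Fix $x\in X$ and a unit vector $u$.

*Under Assumption 2.2.* Let $t=\rho/(2D)\le1/2$ and $z=tx+su$. Both $tx$ and $z$ lie in $B$, and

$$x-z=(1-t)x-su=\frac{1-t}{t}\,z-\frac st\,u.$$

We use the first expression, then monotonicity, and then the second expression:

$$\phi(x)-s\langle\tilde F(x),u\rangle\ge\langle\tilde F(x),x-z\rangle\ge\langle\tilde F(z),x-z\rangle\ge-\frac st\langle\tilde F(z),u\rangle.$$

Since $\|\tilde F(z)-\tilde F(tx)\|\le\omega(s)$, maximizing over $u$ yields

$$\Big\|\tilde F(x)-\frac1t\tilde F(tx)\Big\|\le\frac{\omega(s)}t+\frac{\phi(x)}s.$$

Applying this at $x$ and at $y$, we obtain

$$\|F(x)-F(y)\|\le\frac{\omega(t\|x-y\|)+2\omega(s)}t+\frac{\phi(x)+\phi(y)}s.$$

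By (4), the first numerator is at most $3\omega(h)\big(1+(\|x-y\|+s)/h\big)$. This proves (5).

*Under Assumption 2.3.* Since $su\in B$ and $\|x-su\|\le2D$, monotonicity gives

$$\phi(x)-s\langle\tilde F(x),u\rangle\ge\langle\tilde F(su),x-su\rangle\ge s\langle A^\top x,u\rangle-s^2\|A\|-2D\beta s^{1+\nu}.$$

Maximizing over $u$ yields $\|\tilde F(x)+A^\top x\|\le s\|A\|+2D\beta s^\nu+\phi(x)/s$. Hence

$$\|F(x)-F(y)\|\le\|A\|(\|x-y\|+2s)+4D\beta s^\nu+\frac{\phi(x)+\phi(y)}s.$$

Now (5) follows from $s^\nu\le h^\nu(1+s/h)$. ∎

## D Proofs for Section 4

### Proof of Theorem 4.1

Put $E=E(h)$ and $K=E/h$, so that $E\sqrt T=KD$. Relation (5) remains true when $E$ is increased, so we may assume $K>0$ and pass to the limit otherwise. Write

$$R=T\epsilon_T,\qquad n_k=\|g_{k+1}-g_k\|,\qquad r_k^2=\|x_{k+1}-v_k\|^2+\|x_{k+1}-v_{k+1}\|^2\le2D^2.$$

*Step 1: the standard estimate.* For $u\in X$, the two optimality conditions give

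$$\begin{aligned}
\langle g_{k+1},v_{k+1}-u\rangle&\le\tfrac{H_k}2\big(\|u-v_k\|^2-\|u-v_{k+1}\|^2-\|v_{k+1}-v_k\|^2\big),\\
\langle g_k,x_{k+1}-v_{k+1}\rangle&\le\tfrac{H_k}2\big(\|v_{k+1}-v_k\|^2-r_k^2\big).
\end{aligned}$$

Therefore

$$\langle g_{k+1},x_{k+1}-u\rangle\le n_kr_k-\tfrac{H_k}2r_k^2+\tfrac{H_k}2\big(\|u-v_k\|^2-\|u-v_{k+1}\|^2\big).$$

We have $n_k^2\le2D^2H_{k+1}(H_{k+1}-H_k)$. Using $\sqrt{ab}\le a+b/4$ and $r_k^2\le2D^2$, we get

$$n_kr_k-\tfrac{H_k}2r_k^2\le3D^2(H_{k+1}-H_k)-\tfrac{H_{k+1}}4r_k^2.$$

Since $H_k$ is nondecreasing, the distance terms sum to at most $H_TD^2/2$. Hence

$$R\le\frac72D^2H_T-\frac14\sum_{k=0}^{T-1}H_{k+1}r_k^2+Z,\tag{6}$$

where $Z=\max_{u\in X}|\sum_{k=1}^T\langle F(x_k)-g_k,x_k-u\rangle|$. Lemma B.1 gives $\mathbb EZ\le2D\sigma\sqrt T$.

*Step 2: use of Lemma 2.4.* For $1\le k<T$, put $p_k=\phi(x_k)+\phi(x_{k+1})$. Taking $u=x^*$ in the residual gives $\sum_kp_k\le2R$.

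Apply (5) with $s=\min\{\sqrt{p_k/K},\rho/2\}$, or let $s\downarrow0$ if $p_k=0$. For this choice, $Ks+p_k/s\le2\sqrt{Kp_k}+2p_k/\rho$. The left side of (5) is also at most $M$, and $\min\{M,2p_k/\rho\}\le\sqrt{2Mp_k/\rho}$. Thus

$$\|F(x_{k+1})-F(x_k)\|\le E+K\|x_{k+1}-x_k\|+\sqrt{K'p_k},\qquad K'=8K+4M/\rho.\tag{7}$$

For $k=0$ we use the bound $M$.

*Step 3: the bound on $H_T$.* Suppose that $H_T>K$. Let $j$ be the first index with $H_{j+1}>K$, and put $S=\sum_{k=j}^{T-1}r_k^2$. Then

$$DH_T\le KD+\Big(\sum_{k=j}^{T-1}n_k^2\Big)^{1/2},\qquad\sum_{k=j}^{T-1}\|x_{k+1}-x_k\|^2\le D^2+2S.$$

In the second inequality, the term $k=j$ is bounded by $D^2$, and each later term is split at $v_k$. Put $V^2=\sum_{k=0}^T\|g_k-F(x_k)\|^2$. Relation (7) and Minkowski's inequality give

$$DH_T\le3KD+M+K\sqrt{2S}+\sqrt{2K'R}+2V.$$

If $H_T\le K$, the same bound holds with $S=0$.

*Step 4: conclusion.* The negative term in (6) is at most $-KS/4$. Moreover,

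$$\tfrac72DK\sqrt{2S}-\tfrac K4S\le\tfrac{49}2KD^2,\qquad\tfrac72D\sqrt{2K'R}\le\tfrac R2+\tfrac{49}4K'D^2.$$

Substituting into (6) and using $\rho\le D$, we obtain

$$R\le266KD^2+105MD^2/\rho+14DV+2Z.$$

Take expectations, use $\mathbb EV\le\sigma\sqrt{2T}$, and divide by $T$. Since $KD^2/T=hE$, the theorem follows. ∎

## E Proofs for Section 5

### Proof of Theorem 5.1

We may assume that the method does not stop at a root. For a visited point $z\in X$ with samples $g,g'$, define

$$\bar N(z)=w(z)F(z),\qquad U(z)=w(z)g,\qquad a(z)=\frac{\|g-F(z)\|+\|g'-F(z)\|}{\tau}.$$

For $z\notin X$, put $\bar N(z)=U(z)=N(z)$ and $a(z)=0$. Let $\theta=\sigma/\tau\le1$. If $\sigma=0$, set $a=0$ and $\theta=0$. In all cases, $\|U\|\le1$ and $\|N-U\|\le a$.

If $z\notin X$, then $\langle N(z),z-u\rangle\ge0$ for all $u\in X$. Choosing $u=x^*+\rho N(z)\in B\subseteq X$ gives

$$\langle\bar N(z),z-x^*\rangle\ge\rho\qquad\text{for }z\notin X.\tag{8}$$

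*Step 1: summation.* Expanding $\|v_{k+1}-u\|^2$ and using $v_k-x_k=4hN(v_k)$, we get

$$\langle N(v_k),v_k-u\rangle+\langle N(x_k),x_k-u\rangle=\frac{\|v_k-u\|^2-\|v_{k+1}-u\|^2}{2h}+hQ_k,$$

where $Q_k=\frac12\|N(v_k)\|^2+\frac12\|N(x_k)\|^2-3\langle N(v_k),N(x_k)\rangle$. Put

$$\begin{gathered}c_k=\langle U(v_k),U(x_k)\rangle\in[-1,1],\qquad a_k=a(v_k)+a(x_k),\\ m_k(u)=\langle\bar N(v_k),v_k-u\rangle+\langle\bar N(x_k),x_k-u\rangle.\end{gathered}$$

Then $Q_k\le1-3c_k+4a_k+a_k^2$. Summing over $k$ and using $D^2=h^2T$, we obtain, for all $u\in X$,

$$\sum_{k=0}^{T-1}\Big(\frac{m_k(u)}h+3c_k+100a_k\Big)\le\frac32T+W,\qquad W=\sum_{k=0}^{T-1}(104a_k+a_k^2)+\frac Zh.\tag{9}$$

Here $Z=\max_{u\in X}|\sum_z\langle\bar N(z)-N(z),z-u\rangle|$, with the sum over the $2T$ visited points.

Each weight is fixed before $g'$ is drawn and is at most $1/\tau$. So Lemma B.1 gives $\mathbb EZ\le3\theta hT$. Also, $\mathbb Ea_k^2\le16\theta^2$, and hence $\mathbb EW\le435\,\theta T$. By Markov's inequality, $W\le T/4$ with probability at least $1-1740\,\theta$. We work on this event.

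*Step 2: many iterations are good.* Let $b_k$ be the summand on the left of (9) at $u=x^*$. Since $m_k(x^*)\ge0$, we have $b_k\ge-3$. Call $k$ *good* if $b_k<2$. Since $\sum_kb_k\le7T/4$, at least $T/20$ iterations are good. Every good $k$ satisfies

$$m_k(x^*)<5h,\qquad c_k<\tfrac23,\qquad a_k<\tfrac1{20}.$$

Because $\rho\ge50h$, relation (8) shows that both $v_k$ and $x_k$ lie in $X$.

*Step 3: good iterations have large weights.* For a good $k$, let $P=\max\{1/w(v_k),1/w(x_k)\}$, and suppose that $P>\tau$. Then $P=\|g\|$ for the first sample $g$ at one of the two points. Let $\tilde g$ and $\tilde w$ be the first sample and the weight at the other point. We have

$$\|g-\tilde g\|\ge\langle g/P,\,g-\tilde g\rangle=P-c_k/\tilde w\ge P/3.$$

Therefore $\|F(v_k)-F(x_k)\|\ge P/3-a_k\tau\ge17P/60$.

On the other hand, $\|v_k-x_k\|\le4.2h$ and $\phi(v_k)+\phi(x_k)\le Pm_k(x^*)\le5hP$. Lemma 2.4 with $s=25h\le\rho/2$ gives

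$$\tfrac{17}{60}P\le30.2\,E(h)+\tfrac15P.$$

So $P\le363E(h)$. In every case, $P\le P_*:=\max\{\tau,363E(h)\}$.

*Step 4: the residual.* Steps 2 and 3 give $\Lambda\ge T/(10P_*)$. By (9), $\sum_km_k(u)\le\frac{19}4hT$ for all $u\in X$. The infeasible points contribute nonnegative terms to this sum, and the remaining terms form the numerator of the residual. Hence $\epsilon\le48hP_*$.

If $\sigma=\tau=0$, then $1/w(z)=\|F(z)\|$, and Step 3 gives the last claim. ∎

## F Proofs for Section 6

### F.1 Proof of Theorem 6.1

We use a maximum of shifted linear functions (Nemirovsky & Yudin, 1983), its smoothing (Guzmán & Nemirovski, 2015), and a random rotation (Woodworth & Srebro, 2016). The new element is a hidden direction along which the problem changes from the nonsmooth function seen by the method to a smooth one near the solution.

By rescaling, we may take $X=\mathbb B\times\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^d$. Then $D=2\sqrt2$ and $\rho<0.071$. Let $m=T+1$ and $r=1/(8\sqrt m)<0.089$. We have $h/32\le r\le h$, so (4) gives $\omega(r)\ge\omega(h)/32$.

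For orthonormal vectors $a_1,\dots,a_m$ and a unit vector $b$, define

$$\gamma(u)=\max_{i\le m}\Big\{\langle a_i,u\rangle+3r-\frac{ir}m\Big\},\qquad\lambda(y)=3-6\langle b,y\rangle,\qquad u^*=-4r\sum_{i=1}^ma_i.$$

Then $\|u^*\|=1/2$ and $\gamma(u)\le\|u-u^*\|-r$. Also, $\gamma<1.3$ on $\mathbb B$. As the subgradient of $\gamma$ we always select $a_i$ with the smallest maximizing index.

**The saddle-point problem.** Let $p$ be the Moreau envelope of $[\gamma]_+$ with parameter $r$. Put $p_1=p+p^2/2$ and $q=\max\{p_1,2\gamma-r\}$. All three functions are convex.

On $\mathbb B$, Lemma B.2 gives $p_1\le2p$ and $2\gamma-r\le2p$. Hence $0\le q-p_1\le p$. Since $t-t^2/2>r$ for $t\in[5r/4,1.3]$, we also have

$$q=2\gamma-r\quad\text{near every }u\in\mathbb B\text{ with }\gamma(u)\ge5r/4.\tag{10}$$

For $\kappa\ge0$, and with $\lambda=\lambda(y)$, define

$$\Phi(u,y)=\kappa\begin{cases}\frac12[\lambda+p(u)]_+^2-\frac12\lambda^2,&\lambda\le1,\\ (2-\lambda)p_1(u)+(\lambda-1)q(u),&1\le\lambda\le2,\\ q(u),&\lambda\ge2.\end{cases}$$

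The pieces agree at $\lambda=1$ and $\lambda=2$, and each is convex in $u$. The successive slopes of $\Phi/\kappa$ in $\lambda$ are $\max\{p,-\lambda\}$, $q-p_1$, and $0$. They are nonincreasing, so $\Phi$ is concave in $y$. Let $F$ be a selection of $\partial_u\Phi\times\partial_y(-\Phi)$. It is monotone on $X$.

Take $x^*=(u^*,(\frac12-r)b)$. Then $B\subseteq X$ and $\lambda\le6(r+\rho)<1$ on $B$. Thus, on $B$,

$$F=\kappa\big([\lambda+p]_+\nabla p,\ 6\max\{p,-\lambda\}\,b\big).$$

At a point of $B$ at distance $t$ from $x^*$, we have $p\le[t-r]_+$ and $|\lambda-6r|\le6t$. Moreover, $\nabla p=0$ wherever $p=0$. Therefore

$$F=0\ \text{ if }t\le r,\qquad[\lambda+p]_+\le13t\ \text{ and }\ \|F\|\le49\kappa t\ \text{ if }t\ge r.\tag{11}$$

In particular, $x^*$ is a solution. We choose $\kappa$ as follows.

*For (i)*, take $\kappa=\omega(r)/(112\rho)$. If $\rho\le r$, then $F=0$ on $B$. Otherwise, let $x,x'\in B$ and $t=\|x-x'\|$, and note that $t\le\rho\min\{t/r,2\}$. The functions $[\lambda+p]_+$ and $\max\{p,-\lambda\}$ are $7$-Lipschitz and $6$-Lipschitz, respectively. Hence

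$$\|F(x)-F(x')\|\le\kappa\big(13\rho\min\{t/r,2\}+43t\big)\le112\,\kappa\rho\min\{t/r,1\}\le\omega(t).$$

*For (ii)*, we have $\rho\le r$, so $F=0$ on $B$ for every $\kappa$.

*For (iii)*, take $\kappa=\beta r^\nu/49$. Then (11) gives Assumption 2.3 with $A=0$.

**The minimization problem.** For (iv), let $\tilde p$ be the Moreau envelope of $[\gamma(u)-r\lambda(y)]_+$ in the variables $(u,y)$, with parameter $r$. The squared Lipschitz constant of this function is at most $1+36r^2<1.3$. Define

$$f(u,y)=\kappa\max\{\tilde p(u,y),\ \gamma(u)-5r/4\},\qquad\kappa=\omega(r)/3,\qquad x^*=(u^*,b/2).$$

Then $f$ is convex, $f\ge0=f(x^*)$, and $B\subseteq X$. On $B$ we have $\lambda<0.43$, so Lemma B.2 gives

$$\tilde p\ge\gamma-0.43r-0.65r>\gamma-5r/4.$$

Thus $f=\kappa\tilde p$ near $B$. For points of $B$ at distance $t$, the gradients differ by at most $3\kappa\min\{t/r,1\}\le\omega(t)$.

**Hiding the directions.** Call $(u,y)\in X$ *$j$-blind* if

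$$|\langle a_i,u\rangle|<\frac r{2m}\ \text{ for all }i\ge j,\qquad|\langle b,y\rangle|<\frac16.$$

At such a point, $\lambda>2$ and $\gamma>7r/4$. In particular, the point is not in $B$. Every piece of $\gamma$ with index $i>j$ lies strictly below piece $j$.

Let $\gamma_j$ be the maximum of the first $j$ pieces. By (10) and the bound $\tilde p\le[\gamma-2r]_+$, near a $j$-blind point we have

$$\Phi=\kappa(2\gamma_j-r),\qquad f=\kappa(\gamma_j-5r/4).\tag{12}$$

Draw the orthonormal family uniformly, and draw $b$ uniformly and independently. Run the method against a surrogate oracle that answers query $j$ using the right side of (12). Count the output as point number $m$.

In this run, point $j$ depends only on $a_1,\dots,a_{j-1}$ and the method's random seed. Conditionally on these, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By Chebyshev's inequality and a union bound, point $j$ is $j$-blind for every $j$, except with probability at most

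$$\frac{4m^4/r^2+9m}{d-m}.$$

This is at most $1/10$ for some $d=O(m^5)$. On the complementary event, the true and surrogate runs coincide, by induction on $j$. Averaging over the directions gives a fixed instance on which, with probability at least $9/10$, no query lies in $B$ and $\hat x=(\hat u,\hat y)$ is $m$-blind.

**The error.** At an $m$-blind output, (12) gives $\|F(\hat x)\|=2\kappa$ in the saddle-point problem. It gives $f(\hat x)\ge\kappa r/2$ in the minimization problem.

For the gap, consider $x=(u^*+\frac{13}4ra_m,0)\in X$. There $\lambda=3$ and $\gamma=5r/4$, and only piece $m$ is active. By (10), $F(x)=(2\kappa a_m,0)$. Hence

$$\operatorname{Gap}(\hat x)\ge2\kappa\big(\langle a_m,\hat u\rangle+\tfrac34r\big)\ge\kappa r.$$

Substituting the values of $\kappa$ proves (i)–(iv).

**Noise.** For (v), we may assume $\sigma>0$. Rescale to $X=[-1,1]$, and let $\mu=\sigma/(4\sqrt T)$. Define $F_\pm(x)=\mp\mu$ when $\pm x<1/2$, and $F_\pm(x)=0$ otherwise. These mappings are monotone, and $F_\pm$ vanishes on $B(\pm3/4,\rho)$.

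Add Gaussian noise of variance $\sigma^2$. The Kullback–Leibler divergence between the two transcripts is at most $2T\mu^2/\sigma^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So, for one of the signs, $\pm\hat x\le0$ with probability at least $3/8$. Testing at $\pm1/4$ then gives $\operatorname{Gap}(\hat x)\ge\mu/4$. ∎

### F.2 Proof of Proposition 6.3

Let $m=T+1$. Index the standard basis $(e_s)$ of $\mathbb R^{2^m}$ by $s\in\{\pm1\}^m$, and define

$$X=\operatorname{conv}\{(s/\sqrt m,e_s):s\in\{\pm1\}^m\},\qquad f_s(u,y)=\Big[\max_i\Big(\frac1{2\sqrt m}-s_iu_i\Big)\Big]_+.$$

The diameter of $X$ is $\sqrt6$. Let $F$ be a subgradient selection of $f_s$, and let $x^*=(s/\sqrt m,e_s)$.

A point of $X\cap B(x^*,1/5)$ has $y_s\ge4/5$. Hence $s_iu_i\ge3/(5\sqrt m)$ for all $i$, and $F$ vanishes there.

We choose $s$ adversarially. At each new query, take the coordinate with the largest $|u_i|$ among those whose sign is not yet fixed. Fix that sign so that $s_iu_i\le0$. The maximum in $f_s$ is then positive and is attained at a fixed coordinate, whatever the remaining signs are. Return the corresponding subgradient, and let it define $F$ at that point.

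After $T$ calls, some sign $s_j$ is still free. Choose it so that $s_j\hat u_j\le0$, and fix any other free signs arbitrarily. The set $X$ contains a point $x$ with $u_j=s_j/(4\sqrt m)$ and $u_i=s_i/\sqrt m$ for $i\ne j$. Only piece $j$ is active at $x$, so

$$\operatorname{Gap}(\hat x)\ge\langle F(x),\hat x-x\rangle=-s_j\hat u_j+\frac1{4\sqrt m}\ge\frac1{4\sqrt m}.\qquad∎$$
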